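# Regularity and Singularities of Vector Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector quantile regression (VQR) fits a linear model $\beta(u)^\top x$ to the conditional vector quantiles of an outcome in $\mathbb R^d$ by solving an optimal transport problem with a mean independence constraint. Under misspecification, $\beta$ is formally the derivative of a dual variable that is constructed only as an integrable function. We study its regularity. If the covariates and the outcome have a positive Hölder density on a convex set, then, in every dimension and under arbitrary misspecification, $\beta$ is of class $C^{1,\gamma}$ on an open set of full measure. On compact parts of this set, fitted quantiles do not cross for covariates near their mean. The exceptional set cannot be removed. For every $d\ge2$ we construct smooth positive densities for which $\beta$ is unbounded near an interior rank and the fitted quantiles cross for almost every value of the covariates, although the true conditional vector quantiles are smooth. Thus Caffarelli's regularity theorem for optimal transport fails for VQR, and a partial regularity theorem takes its place.

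## 1. Introduction

Linear quantile regression remains meaningful when the linear model is wrong [1]. For a scalar outcome $Y$ and regressors $X=(1,Z^\top)^\top$, the coefficient of Koenker and Bassett [18] solves
$$\mathrm E\big[X\,1\{Y\le X^\top\beta(t)\}\big]=t\,\mathrm EX .$$
Suppose $Z$ is bounded and nondegenerate and $Y$ has a smooth positive conditional density. The implicit function theorem then shows that $\beta$ is smooth, with $\beta'(t)=J(t)^{-1}\mathrm EX$ for a positive definite matrix $J(t)$. In particular, on compact ranges of $t$, the fitted quantile $x^\top\beta(t)$ is increasing for all $x$ near $\mathrm EX$.

Carlier, Chernozhukov and Galichon [4] extended quantile regression to $Y\in\mathbb R^d$. Given a reference distribution $F_U$, their vector quantile regression solves
$$\max\{\mathrm E\,V^\top Y:\ V\sim F_U,\ \mathrm E(X\mid V)=\mathrm EX\}.\tag{1.1}$$
The multiplier of the constraints is a vector-valued function $B(u)$, and the regression coefficient is $\beta=\mathrm DB$. In [4], differentiability of $B$ is part of the specification assumption. The sequel [5] drops that assumption, proves that an integrable multiplier exists, and observes that smoothness of $B$ would yield $Y=\beta(U)^\top X$.

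This leaves a basic question: do regular data produce a regular coefficient? Without covariates this is the regularity problem of optimal transport, and Caffarelli's theory [2] says that they do. With covariates, $B$ solves a system of Monge–Ampère equations. The scalar comparison principle is unavailable, and the covariate values that enter the system at a given rank depend on the whole solution.

Our first main result is that $\beta$ is $C^{1,\gamma}$ outside a relatively closed null set. It holds for any number of outcomes and covariates, with no specification assumption.

Our second main result is that the singular set can be nonempty for every $d\ge2$, even if the data have a $C^\infty$ positive density on a convex set. In the example, $\beta$ blows up at interior ranks, and $u\mapsto\beta(u)^\top x$ fails to be monotone for almost every $x$. The singularity comes from the linear approximation, since the true conditional quantiles are smooth.

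### 1.1. Plan of the paper

Section 2 states the regularity theorem and discusses related work. Section 3 states the counterexample and describes its mechanism. All proofs are in the Appendix.

## 2. Regularity of Vector Quantile Regression

### 2.1. Potentials

Let $Z\in\mathbb R^k$ and $Y\in\mathbb R^d$, and write $x=(1,z^\top)^\top$. We fix $\gamma_0\in(0,1]$ and impose the following conditions.

**(N)** *$F_U$ has a density $f_U$ that is positive and locally $\gamma_0$-Hölder on an open convex set $\mathcal U$, and zero elsewhere.*

**(M)** *$Z$ is bounded, $\mathrm EZ=0$, and $Y$ and $F_U$ have finite second moments.*

**(H)** *$(Z,Y)$ has a density $f$ that is positive on an open convex set $\Omega$, $\gamma_0$-Hölder on bounded subsets of $\Omega$, and zero elsewhere.*

For $B=(\varphi,b):\mathcal U\to\mathbb R\times\mathbb R^k$, put
$$\Phi_z(u)=B(u)^\top x=\varphi(u)+b(u)^\top z .$$
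We call a Borel map $B\in L^1(F_U)$ a *potential* if there are a vector $U$, feasible in (1.1), and a set $\mathcal U_0\subset\mathcal U$ of full measure such that
$$U\in\arg\max_{u\in\mathcal U_0}\{u^\top Y-\Phi_Z(u)\}\quad\text{a.s.}\tag{2.1}$$
This is the complementary slackness condition for (1.1) and its dual. When $F_U$ is uniform on the cube, a potential exists if $\Omega$ is bounded and convex and $f$ is bounded and locally bounded away from zero [5, Theorem 3.2 and (3.6) of the arXiv version]. This covers (H) with bounded $\Omega$.

### 2.2. Partial Regularity

**Theorem 2.1 (Partial Regularity of VQR).** *Suppose (N), (M) and (H) hold, and let $\gamma=\min\{\gamma_0/2,\,1/(3d+12)\}$. For every potential $B$ there is an open set $\mathcal R\subset\mathcal U$ with $F_U(\mathcal R)=1$ such that, after $B$ is changed on a null set, the following hold.*

*(i) $B\in C^{2,\gamma}_{\rm loc}(\mathcal R)$, so that $\beta=\mathrm DB\in C^{1,\gamma}_{\rm loc}(\mathcal R)$.*

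*(ii) For each compact $\mathcal R'\subset\mathcal R$ and all $z$ sufficiently near $0$, the map $u\mapsto\beta(u)^\top x$ agrees on $\mathcal R'$ with the gradient of a convex function on $\mathcal U$, and has positive definite Jacobian there.*

*(iii) $Y=\beta(U)^\top X$ a.s. The vector $U$ is the only solution of (1.1), and all potentials have the same coefficient $\beta$ almost everywhere.*

For $u\in\mathcal R$, let $K_u$ be the convex set of those $z$ for which $\Phi_z$ lies above its tangent plane at $u$ throughout $\mathcal R$.

**Corollary 2.1 (Monge–Ampère System).** *Under the same conditions, for almost every $u$,*
$$\int_{K_u}x\,f\big(z,\nabla\Phi_z(u)\big)\det \mathrm D^2\Phi_z(u)\,dz=f_U(u)\,\mathrm EX.\tag{2.2}$$

**Remark 2.1 (The difficulty).** We compare $B$ with quadratic polynomials and linearize (2.2). The Hessian $\mathrm D^2\Phi_z(u)$ may degenerate on the boundary of $K_u$. For such $z$, a small local change in $B$ alters the convex envelope of $\Phi_z$ on a long ellipsoid. The main estimate, (A.11), shows that this effect is integrable in $z$. ∎

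### 2.3. Overview of Related Results

The closest earlier work is [5]. Dual attainment has since been extended to general moment constraints in [6], and the entropically regularized problem is analyzed in [17]. We know of no published result on continuity of the unregularized coefficient under misspecification.

Partial regularity for optimal transport maps is proved in [12] and [10] for nonconvex domains and general costs, with a variational proof in [16]. There the unknown is a scalar potential. For the quadratic cost, its singularities disappear when the target is convex.

Theorems 2.1 and 3.1 are closer to the theory of elliptic systems, where partial regularity holds [15] and full regularity fails [9, 19, 21]. From that theory we borrow the scheme of energy estimate, compactness and iteration, and the use of homogeneous equivariant maps as counterexamples. Complex exponents are used for a similar purpose in [13].

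## 3. Singular Vector Quantile Regression

### 3.1. Unbounded Coefficients from Smooth Data

We consider two kinds of reference distribution.

**(R1)** *$F_U$ is uniform on the unit cube or standard normal.*

**(R2)** *$F_U$ is the product of $d$ copies of a law with finite variance whose density is smooth and positive on $\mathbb R$ and constant near $0$.*

**Theorem 3.1 (Failure of Full Regularity).** *Let $d\ge2$ and suppose (R1) or (R2) holds. There exist an integer $k$, a bounded open convex set $\mathcal Z\subset\mathbb R^k$, an affine subspace $S$ of codimension two meeting $\mathcal U$, and a density $f$ satisfying (M) and (H) with $\Omega=\mathcal Z\times\mathbb R^d$, for which a potential exists and the following hold.*

*(i) The density $f$ is locally Lipschitz on $\overline\Omega$ under (R1), and $C^\infty$ on $\overline\Omega$ under (R2).*

*(ii) $|\beta(u)|\ge c\,\operatorname{dist}(u,S)^{-1/10}$ for some $c>0$.*

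*(iii) For almost every $z$, the map $u\mapsto\beta(u)^\top x$ is essentially unbounded, and hence not monotone, near every point of $S\cap\mathcal U$.*

Each conditional law of $Y$ has a positive density on $\mathbb R^d$. By Caffarelli's theory in the form given in [8], each true conditional vector quantile function is $C^1$ in $u$ under (R1) and $C^\infty$ under (R2).

**Remark 3.1 (Scope).** The number of covariates in the example is very large. We do not determine the least possible $k$, whether such singularities occur for $d=1$, or the largest possible dimension of the singular set. ∎

### 3.2. A Self-Similar Model

Let $d=2$ and write $u=re^{i\theta}\in\mathbb C$. Let $W$ be the space of real trigonometric polynomials of degree at most $L$, with the supremum norm. The covariate is $z=(w,\xi)\in W\times\mathbb C$, and
$$\Phi_z(u)=r^{\alpha}\big(1+w(\theta)\big)+\operatorname{Re}(\xi r^{q}),\qquad \alpha=\tfrac{29}{20},\quad q=\tfrac{9+i}{10}.\tag{3.1}$$
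This is affine in $z$, and the regression coefficient of $\xi$ has size $|q|r^{-1/10}$. We call $a=1+w$ the *profile*.

Let $U(z,y)$ maximize $u\cdot y-\Phi_z(u)$. For a positive profile and $\xi\ne0$, it is nonzero, and it is unique for almost every $y$. The group of nonzero complex numbers $g=se^{i\phi}$ acts by
$$g(w,\xi,y)=\big(w(\cdot-\phi),\ s^{\alpha-q}\xi,\ s^{\alpha-1}e^{i\phi}y\big).\tag{3.2}$$
We have $U(g(z,y))=gU(z,y)$, and the Jacobian of $g$ is $s^2$. Hence a rotation-invariant density $f_0(w)$ that is constant in $(\xi,y)$ makes the density of $U$ constant.

Mean independence then reduces to the finite-dimensional equation $\int\mathcal Mf_0\,dw=0$, where
$$\mathcal M(w)=\int_{\{|U|\le1\}}U^{-1}z\;d\xi\,dy\ \in\ W\times\mathbb C$$
and $U^{-1}z$ refers to the action (3.2).

**Lemma 3.1 (Balancing).** *There exist $L$, a set $D=\{w\in W:c\le1+w\le C\}$ with $0<c<1<C$, and a smooth, positive, rotation-invariant function $f_0$ on $D$ such that $\int_D\mathcal Mf_0\,dw=0$.*

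The proof uses profiles that vanish in two almost opposite directions. Distant points on these two rays decide which covariates are matched to ranks near $u=1$, but they contribute almost nothing to $\mathcal M$. By moving the rays we can point $\mathcal M$ into any prescribed half-space.

## Appendix A. Proofs for Section 2

We use standard facts about convex functions, Monge–Ampère measures and mixed discriminants [11, 20]. Balls are written $\mathbb B_r(u)$, with $\mathbb B_r=\mathbb B_r(0)$. The covariate $z$ ranges over the bounded projection $\mathcal Z$ of $\Omega$. For a map $P$ with values in $\mathbb R^{1+k}$ we write $P_z=P^\top x$.

### A.1. Expansion at almost every point

For $u\in\mathcal U_0$, the pairs $(z,y)$ for which $u$ is a maximizer in (2.1) form a closed convex set. After a null set is removed from $\mathcal U_0$, this set carries the law of $(Z,Y)$ given $U=u$. It therefore contains the mean of that law, a point $(0,y)\in\Omega$. Hence $\varphi$ agrees on $\mathcal U_0$ with a convex function on $\mathcal U$, which we also call $\varphi$. By Alexandrov's theorem we may assume that $\varphi$ has a second-order expansion at every point of $\mathcal U_0$. This fixes $\mathcal U_0$.

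Let $\bar\Phi_z$ be the supremum of the affine functions lying below $\Phi_z$ on $\mathcal U_0$. It is convex in $u$ and concave in $z$. We call $u\in\mathcal U_0$ a *contact point* of $z$ if $\bar\Phi_z(u)=\Phi_z(u)$. The covariates having a given contact point form a convex set. Almost surely, $U$ is a contact point of $Z$ and $Y\in\partial\bar\Phi_Z(U)$.

For $\rho=1/j$ with $j$ a large integer, let $z_0=0$ and $z_{\pm i}=\pm\rho e_i$. For a polynomial map $P$ of degree at most two, put
$$\Delta^P=\sum_{i=-k}^k|\bar\Phi_{z_i}-P_{z_i}|.$$
The inequalities $\varphi\pm\rho b_i\ge\bar\Phi_{z_{\pm i}}$ give
$$|B-P|+|\Phi_z-P_z|\le C_1\Delta^P\quad\text{on }\mathcal U_0,\ \text{for all }z\in\mathcal Z.\tag{A.1}$$

**Lemma A.1.** *The pair $(Z,U)$ has a density. Almost every $u_0$ is a contact point of all $z$ near $0$ and satisfies $\mathrm D^2\varphi(u_0)>0$. Moreover, there is a quadratic $P^0$ such that $\Delta^{P^0}=o(|u-u_0|^2)$ for each sufficiently small $\rho$.*

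*Proof.* The mean of a law lies in the relative interior of the convex hull of its support. So almost surely $U$ is also a contact point of $-sZ$ for some $s>0$. Since
$$\Phi_z=(1+s^{-1})\varphi-s^{-1}\Phi_{-sz},$$
the function $\bar\Phi_Z$ is touched from above at $U$ by $(1+s^{-1})\varphi$ plus an affine function.

On the set where a convex function is locally touched from above by a paraboloid, its gradient is pointwise Lipschitz and so maps null sets to null sets. Since $Y=\nabla\bar\Phi_Z(U)$ has a conditional density given $Z$, so does $U$. By the area formula, $\mathrm D^2\bar\Phi_Z(U)$ is almost surely nonsingular, and therefore $\mathrm D^2\varphi(U)>0$.

The law of $Z$ given $U=u_0$ has a density and mean zero, so $u_0$ is a contact point of all $z$ near $0$. Finally, $\bar\Phi_{z_i}+\bar\Phi_{z_{-i}}-2\varphi$ vanishes on the set of common contact points of the $z_i$. At almost every point of that set, which is a density point and an Alexandrov point, its second-order expansion is zero. This gives $P^0$, which by (A.1) does not depend on $\rho$. ∎

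### A.2. The induction

Fix such a point $u_0$. We choose small numbers $\rho$, $\theta$ and $\epsilon_0$, in this order. We then take $r_0$ so small that $r_0^{\gamma_0}\le\epsilon_0^4$ and
$$\Delta^{P^0}\le\epsilon_0r_0^2\quad\text{on }\mathbb B_{2r_0\epsilon_0^{-4}}(u_0)\subset\mathcal U .$$
No constant below depends on $\epsilon_0$, $r_0$ or the step of the induction. Those written $c_0,C_0,C_1$ do not depend on $\theta$ either.

Put $r_n=r_0\theta^n$ and $\epsilon_n=\epsilon_0\theta^{n\gamma}$. Let $O_n$ be the ball about $u_0$ of radius $(r_0\epsilon_0^{-3}+r_n\epsilon_n^{-3})/2$.

**Lemma A.2.** *For every $n\ge0$ and $u\in O_n$ there is a quadratic $P^{u,n}$ with*
$$\int_{\mathbb B_{r_n}(u)}(\Delta^{P^{u,n}})^2\le\epsilon_n^2r_n^4\,|\mathbb B_{r_n}|.$$

*Proof.* Take $P^{u,0}=P^0$, and assume the claim up to $n$. Equivalence of norms on polynomials gives
$$|P^{u,m}-P^{u',m'}|\le C\epsilon_m(r_m+|\cdot-u|)^2\tag{A.2}$$
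if $u'=u$ and $m'=m+1\le n$, or if $m'=m\le n$ and $|u-u'|\le r_m$. In particular, all the Hessians are within $C\epsilon_0$ of $\mathrm D^2P^0$.

A convex function is bounded in absolute value at the center of a ball by a constant times its mean absolute value on the ball. Thus each $\Delta=\Delta^{P^{u,m}}$ satisfies
$$\Delta(u')\le Ch^{-d/2}\|\Delta\|_{L^2(\mathbb B_h(u'))}+Ch^2 .$$
Taking $h=c\,\Delta(u')^{1/2}$ with $c$ small, or $h=r_m\epsilon_m^{2/(d+4)}$, gives respectively
$$\Delta(u')^{2+d/2}\le C\int_{\mathbb B_h(u')}\Delta^2,\qquad \sup_{\mathbb B_{r_m/2}(u)}\Delta\le C\epsilon_m^{4/(d+4)}r_m^2.\tag{A.3}$$

**Step 1. Rescaling.** Fix $u_1\in O_{n+1}$. Write $r=r_n$, $\epsilon=\epsilon_n$, $P=P^{u_1,n}$, and let $T$ be the first-order Taylor polynomial of $P$ at $u_1$. Set
$$R=\epsilon^{-2},\qquad \delta=\epsilon^{4/(d+4)},\qquad \lambda_*=\epsilon^{1-3\gamma}.$$
Then $r\le r^{\gamma_0}\le\epsilon^2$, $\lambda_*\le\delta$, $\lambda_*\sqrt\delta=o(\epsilon)$, and $\mathbb B_{2rR}(u_1)\subset O_n$.

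Write $(\tilde\varphi,\tilde b)=B-T$. For $u\in\mathcal U_0$ with $\ell=|u-u_1|\ge r$, we claim that
$$\tilde\varphi(u)\ge c_0\min(\ell,\ell^2),\qquad |\tilde b(u)|\le C_0\tilde\varphi(u),\tag{A.4}$$
with constants that are also independent of $\rho$.

Suppose $\ell\le r_0\epsilon_0^{-4}$. Let $m$ be the largest index with $r_m\ge2\ell$, or $m=0$ if there is none. Then (A.2), (A.3) and the choice of $r_0$ give $\Delta^P(u)\le C\epsilon_0^{4/(d+4)}\ell^2$, which implies (A.4).

For larger $\ell$, let $T^0$ be the affine part of $P^0$ at $u_0$. By Lemma A.1 and convexity, (A.4) holds with $T^0$ and $u_0$ in place of $T$ and $u_1$. It remains to note that $|T-T^0|(u)\le Cr_0\epsilon_0^{-3}\ell\le C\epsilon_0\min(\ell,\ell^2)$.

From now on replace $B$ by $r^{-2}(B-T)(u_1+r\,\cdot)$, and rescale $\mathcal U_0$, the polynomials and the envelopes accordingly. Then $P_z(u)=\frac12u^\top A_zu$. Write $\Delta=\Delta^P$, and let $\Delta_{u'}$ be the rescaled deviation of the polynomial of level $n$ centered at $u'$. For $|u'|\le R$,
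$$\int_{\mathbb B_1(u')}\Delta_{u'}^2\le C_0\epsilon^2,\qquad \Delta\le\Delta_{u'}+C\epsilon(1+|u'|)^{2+\gamma}\ \text{ on }\mathbb B_1(u').\tag{A.5}$$
For the second inequality, compare the two polynomials by (A.2), passing through the largest level $m\le n$ with $r_m\ge r|u'|$, or through $m=0$ if there is none. From (A.3)–(A.5) we obtain
$$\int_{\mathbb B_3}\Delta^2\le C\epsilon^2,\qquad \Delta(u)\le C\delta+C\epsilon^\gamma\lambda_*|u|^2\quad(|u|\le R),\tag{A.6}$$
$$\varphi(u)\ge c_0R|u|,\qquad |b(u)|\le C_0\varphi(u)\quad(u\in\mathcal U_0,\ |u|\ge R).\tag{A.7}$$

**Step 2. A covering.** Let $A$ be a symmetric matrix with eigenvalues $\lambda_i\in[\lambda_*,C]$, and put $|u|_A^2=u^\top Au$. With $c_1=1/(2\sqrt{C_1})$, define $t\ge\Delta$ on $\mathbb B_R$ by
$$\sqrt{t(u)}=\max_{|u'|\le R}\big\{\sqrt{\Delta(u')}-c_1|u-u'|_A\big\}.$$
The function $\sqrt t$ is $c_1$-Lipschitz for $|\cdot|_A$.

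For $u\in\mathbb B_{1/2}$ with $t(u)>0$, take a maximizer $u'$ and let $s=\Delta(u')$. Then $t(u)\le s$, and the ellipsoid $E=\{|\cdot-u'|_A\le\sqrt s/c_1\}$ contains $u$. By (A.6), $s\le C\delta+C\epsilon^\gamma s$, so $s\le C\delta$.

Vitali's lemma gives disjoint ellipsoids $E_j$ of this kind, with centers $u_j'$ and levels $s_j$, whose dilates $5E_j$ cover $\mathbb B_{1/2}\cap\{t>0\}$. The Lipschitz bound gives $t\le144s_j$ on $10E_j$. We claim that
$$\sum_js_j^{2+d/2}\le C\epsilon^2\prod_{i=1}^d\max(1,\delta/\lambda_i)^{1/2}.\tag{A.8}$$

The Euclidean balls $\mathbb B_{c\sqrt{s_j}}(u_j')\subset E_j$ are disjoint. By (A.3) and (A.6), the terms with $|u_j'|\le2$ sum to at most $C\epsilon^2$.

The other centers lie in $\mathbb B_{1/2}+\{|u|_A\le C\sqrt\delta\}$. They are covered by at most $C\prod_i\max(1,\delta/\lambda_i)^{1/2}$ balls $\mathbb B_{1/2}(u'')$. Such a center has $s_j\ge c\lambda_*|u_j'|^2$, so (A.5) gives $\Delta_{u''}(u_j')\ge s_j/2$. By (A.3) and (A.5), each of these balls contributes at most $C\epsilon^2$. This proves (A.8).

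**Step 3. Discarding covariates.** Define
$$\mu_z(E)=\int_{\partial\bar\Phi_z(E)}f(z,\nabla T_z+ry)\,dy ,$$
with $\mu_z=0$ if $\bar\Phi_z=-\infty$. Almost every $y$ is a subgradient at no more than one point. So $r^d\mu_z(du)\,dz$ is the joint law of $Z$ and the rescaled rank. For almost every $z$, the measure $\mu_z$ is carried by contact points, and
$$\int x\,\mu_z(du)\,dz=f_U(u_1+ru)\,\mathrm EX\,du.\tag{A.9}$$
If $u\in\mathbb B_1$ is a contact point and $y\in\partial\bar\Phi_z(u)$, then (A.1) gives
$$(y-A_zu)^\top h\le\tfrac12h^\top A_zh+C_1\Delta(u)+C_1\Delta(u+h).\tag{A.10}$$
In particular $|y|\le C$ and $\mu_z(\mathbb B_1)\le C$.

Let $\lambda_z$ be the least eigenvalue of $A_z$. It is concave in $z$ and at least $c_0$ at $z=0$. Hence $\{z\in\mathcal Z:|\lambda_z|\le\sigma\}$ has volume at most $C\sigma$. Introduce the convex set
$$K'=\{z:\ (z,\nabla T_z)\in\Omega,\ \ \Phi_z\ge0\text{ on }\mathcal U_0\setminus\mathbb B_R\},$$
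and put $\tau=C_*\epsilon^2$ with $C_*$ a large constant. We keep the covariates in
$$K=\{z\in(1-\tau)K':\lambda_z>\lambda_*\}.$$
Put $f_z=f(z,\nabla T_z)$. By (A.7), we can fix $\rho$ at the outset so that $K$ contains $\{|z|\le2\rho\}$, with $f_z\ge c_0$ and $\lambda_z\ge c_0$ there. The remaining covariates fall into four classes.

(a) If $\lambda_z<-\lambda_*$, then $\mu_z(\mathbb B_1)=0$. Indeed, by (A.6), inequality (A.10) fails for a corresponding eigenvector $h$ of length $R/2$.

(b) If $z=(1+\tau)z'$ with $z'\notin K'$, then $\mu_z(\mathbb B_1)=0$. There are two cases. If $\Phi_{z'}(u)<0$ for some $|u|\ge R$, then $\Phi_z(u)<-\tau\varphi(u)\le-c_0C_*|u|$, which excludes contact in $\mathbb B_1$. If $(z',\nabla T_{z'})\notin\Omega$, then $(z,\nabla T_z+ry)\notin\Omega$ for $|y|\le C$, because $\Omega$ is convex and contains $(0,\nabla T_0-ry/\tau)$.

(c) The shell $(1+\tau)K'\setminus(1-\tau)K'$ has volume at most $C\epsilon^2$.

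(d) If $|\lambda_z|\le\lambda_*$, then (A.10) confines $y$ to a slab of width $C\delta$, so $\mu_z(\mathbb B_1)\le C\delta$. Apply Step 2 with $A=I$. At contact points in $5E_j$, (A.10) gives $|y-A_zu|\le C\sqrt{s_j}$, so $\mu_z(5E_j)\le Cs_j^{d/2}$. By (A.8), $\int_{\mathbb B_{1/2}}\Delta^2d\mu_z\le C\epsilon^2$. Hence $\int_{\mathbb B_{1/2}}\Delta\,d\mu_z\le C\epsilon\sqrt\delta$.

**Step 4. Estimates for a fixed $z\in K$.** Put $A=A_z$ and $w_z=\bar\Phi_z-P_z$, and apply Step 2 to $A$. Choose a constant $C_2$, the same for all $z$, such that $\mathcal E=\{|u|_A<C_2\}$ contains $\mathbb B_3$. Then $10E_j\subset\mathcal E\subset\mathbb B_R$, and $t\le C$ on $\mathcal E$.

For $u\in\mathcal E$, lower the tangent plane of $P_z$ at $u$ by $2C_1t(u)$. The resulting plane lies below $\Phi_z$ in $\mathbb B_R$, because
$$C_1\Delta(u')\le2C_1t(u)+\tfrac12|u-u'|_A^2 .$$
It also does so outside $\mathbb B_R$, because its coefficients are bounded and $\Phi_z(u')\ge\tau\varphi(u')\ge c_0C_*|u'|$ there. Together with (A.1), this gives $|w_z|\le2C_1t$ on $\mathcal E$.

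Thus the slopes of $\bar\Phi_z$ over $\mathbb B_1$ are bounded, and the corresponding points $(z,\nabla T_z+ry)$ lie in $\Omega$ by convexity. Let $\mathrm{MA}_z$ be the Monge–Ampère measure of $\bar\Phi_z$. On $\mathbb B_1$ we get
$$\mu_z=(f_z+O(\epsilon^2))\,\mathrm{MA}_z .$$
Since $f>0$, the measure $\mathrm{MA}_z$ is also carried there by contact points, for almost every $z$.

Let $w$ be a mollification of $w_z$, and put
$$M_s=A+s\mathrm D^2w\ge(1-s)A,\qquad \mathcal C=\int_0^1\operatorname{cof}M_s\,ds\ \ge\ d^{-1}\operatorname{cof}A .$$
The field $\mathcal C$ is divergence free, and $\det M_1-\det A=\operatorname{div}(\mathcal C\nabla w)$.

For a bounded convex function $\Psi$ on a ball, $\operatorname{tr}\operatorname{cof}\mathrm D^2\Psi\le\det(I+\mathrm D^2\Psi)$ has bounded integral on a smaller ball. So, along a subsequence of mollifications, $\mathcal C$ converges to a matrix measure $\mathcal C_z$ of bounded mass on $\mathbb B_1$.

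On $10E_j$, each convex function $P_z+sw_z$ is within $Cs_j$ of an affine function. The change of variables $u=u_j'+\sqrt{s_j}A^{-1/2}\tilde u$ therefore gives
$$\operatorname{tr}\mathcal C_z(5E_j)\le Cs_j^{d/2}\sqrt{\det A}/\lambda_z .$$
With (A.8) we obtain
$$\int_{\mathbb B_{1/2}}w_z^2\,d\operatorname{tr}\mathcal C_z\le C\epsilon^2\Lambda_z,\qquad \Lambda_z=\frac{\sqrt{\lambda_z}+\sqrt\delta}{\lambda_z}.\tag{A.11}$$
The volume bound of Step 3 gives $\int_K\Lambda_z\,dz\le C(1+\sqrt\delta\,|\log\lambda_*|)\le C$.

Fix a cutoff $\eta\in C_c^\infty(\mathbb B_{1/2})$ with $0\le\eta\le1$ and $\eta=1$ on $\mathbb B_{1/4}$. With $C_3$ large, put
$$m_z=\mathrm{MA}_z-\det A\,du,\qquad Q_z=C_3\epsilon^2\Lambda_z-\int\eta w_z\,dm_z .$$
We claim that, for $\zeta\in C_c^\infty(\mathbb B_{1/4})$,
$$\Big|\int\zeta\,dm_z\Big|\le C_\zeta\epsilon\sqrt{\Lambda_z},\qquad \int\eta\,\nabla w_z^\top(\operatorname{cof}A)\nabla w_z\le d\,Q_z,\tag{A.12}$$
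$$\Big|\int\zeta\,dm_z-\int w_z\operatorname{cof}A:\mathrm D^2\zeta\Big|\le C_\zeta Q_z/\lambda_z.\tag{A.13}$$

Integration by parts gives
$$\int\zeta(\det M_1-\det A)=\int w\,\mathcal C:\mathrm D^2\zeta,$$
$$\int\eta\,\nabla w^\top\mathcal C\nabla w=\frac12\int w^2\,\mathcal C:\mathrm D^2\eta-\int\eta w(\det M_1-\det A).$$
By (A.11), the limit of the last expression is at most $Q_z$, and (A.12) follows.

For (A.13), let $I(s)=\int\zeta\det M_s$, which is affine if $d=1$. For $d\ge2$, with $\mathsf D$ the mixed discriminant, integration by parts gives
$$I''(s)=-d(d-1)\int\mathsf D(\mathrm D^2\zeta,\nabla w\nabla w^\top,M_s,\dots,M_s).$$
Since $\pm\mathrm D^2\zeta\le C_\zeta\eta M_s/((1-s)\lambda_z)$, monotonicity of $\mathsf D$ yields
$$\int_0^1(1-s)|I''(s)|\,ds\le\frac{C_\zeta}{\lambda_z}\int\eta\,\nabla w^\top\mathcal C\nabla w .$$
Taylor's formula now gives (A.13).

**Step 5. The energy estimate.** Let $p=f_U(u_1)\mathrm EX-\int_Kxf_z\det A_z\,dz$. For bounded Borel $\zeta:\mathbb B_{1/2}\to\mathbb R^{1+k}$, equation (A.9) becomes
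$$\int_Kf_z\int\zeta^\top x\,dm_z\,dz=\int p^\top\zeta\,du+\mathrm{err}(\zeta).\tag{A.14}$$
By Steps 3 and 4,
$$|\mathrm{err}(\zeta)|\le C(\epsilon^2+\lambda_*\delta)\|\zeta\|_\infty=o(\epsilon)\|\zeta\|_\infty .$$
If $|\zeta|\le C\Delta$, we also have $|\mathrm{err}(\zeta)|\le C(\epsilon^2\delta+\lambda_*\epsilon\sqrt\delta)\le C\epsilon^2$.

Testing with smooth $\zeta$ and using (A.12) shows that $|p|\le C\epsilon$.

Next put $v=B-P$ and $G_z=\Phi_z-\bar\Phi_z\ge0$. Then $v^\top x=w_z+G_z$ and $\|v\|_{L^2(\mathbb B_1)}\le C_0\epsilon$. Take $\zeta=\eta v1_{\mathcal U_0}$ in (A.14). Since $G_z$ vanishes at contact points,
$$\int_Kf_z\Big(Q_z+\det A_z\int\eta G_z\,du\Big)dz\le C\epsilon^2.\tag{A.15}$$

**Step 6. Linearization.** Suppose the induction step fails along a sequence of instances with $\epsilon_0\to0$. Put
$$\bar v=\Big(\int_{|z|\le\rho}xx^\top dz\Big)^{-1}\int_{|z|\le\rho}x\,w_z\,dz .$$
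By (A.12) and (A.15), $\|\nabla\bar v\|_{L^2(\mathbb B_{1/4})}\le C\epsilon$. On $\mathbb B_{1/4}$ we have $G_z\le C\delta$, so
$$\int_{|z|\le2\rho}\int_{\mathbb B_{1/4}}G_z^2\le C\delta\epsilon^2 .$$
Hence $v-\bar v=o(\epsilon)$ in $L^2(\mathbb B_{1/4})$. The same is true of each $G_{z_i}$, because $G_z$ is nonnegative and convex in $z$. By Rellich's theorem, along a subsequence $v/\epsilon\to h$ in $L^2(\mathbb B_{1/4})$, with $\|h\|_{L^2}\le C_0$.

We may also assume that $p/\epsilon$ converges, and that the operators
$$\mathcal L_\epsilon\zeta=\int_Kf_z\,x\,\operatorname{cof}A_z:\mathrm D^2(\zeta^\top x)\,dz$$
converge to an operator $\mathcal L$. Its coefficients are constant, symmetric and bounded by $C_0$. The covariates $|z|\le\rho$ show that it satisfies the Legendre ellipticity condition with constant $c_0$.

Take $\zeta$ smooth and supported in $\mathbb B_{1/4}$, and split $K$ at $\lambda_z=\sigma$. Below this level use (A.12) and the Cauchy–Schwarz inequality. Above it use (A.13) and (A.15). The left side of (A.14) then equals
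$$\int v^\top\mathcal L_\epsilon\zeta+O(\epsilon\sqrt\sigma)+O(\epsilon^2\sigma^{-d}).$$
Divide by $\epsilon$, pass to the limit, and let $\sigma\to0$. We find that $\mathcal Lh$ is constant.

Testing the equation bounds this constant by $C_0$. Interior estimates for systems with constant coefficients [14] then give $\|h\|_{C^3(\mathbb B_{1/8})}\le C_0$. Let $H$ be the second-order Taylor polynomial of $h$ at $0$. Since $\Delta^{P+\epsilon H}\le C_0|v-\epsilon H|+\sum_iG_{z_i}$,
$$|\mathbb B_\theta|^{-1/2}\|\Delta^{P+\epsilon H}\|_{L^2(\mathbb B_\theta)}\le(C_0\theta^3+o(1))\,\epsilon .$$
If $\theta<1/8$ was chosen with $C_0\theta\le\theta^\gamma/2$, then $P+\epsilon H$ eventually serves as $P^{u_1,n+1}$. This contradiction proves the lemma. ∎

### A.3. Proof of Theorem 2.1

Campanato's theorem [3] states that a function approximable by quadratics with root mean square error $O(r^{2+\gamma})$, uniformly over balls of radius $r$, is locally $C^{2,\gamma}$. By Lemma A.2, each $\bar\Phi_{z_i}$ is $C^{2,\gamma}$ near $u_0$.

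Also $|\bar\Phi_{z_i}+\bar\Phi_{z_{-i}}-2\varphi|\le2\Delta^P$ for every $P$, so the left side vanishes near $u_0$. Since $\Phi_{z_{\pm i}}\ge\bar\Phi_{z_{\pm i}}$, every point of $\mathcal U_0$ near $u_0$ is a contact point of all the $z_i$, and hence of their convex hull. Together with $\mathrm D^2\varphi(u_0)>0$, this proves (i) and (ii) near $u_0$. Let $\mathcal R$ be the union of these neighborhoods.

The first-order condition in (2.1) gives $Y=\beta(U)^\top X$. Let $\psi(Z,Y)$ be the maximum in (2.1). Every feasible $V$ satisfies
$$\mathrm E\,V^\top Y\le\mathrm E\psi(Z,Y)+\int\varphi\,dF_U=\mathrm E\,U^\top Y,$$
with equality only if $V$ also attains that maximum. For each $z$ there is at most one maximizer for almost every $y$, so $U$ is the only solution. Two potentials therefore give the same $\beta(U)^\top X$. They give the same $\beta$ because $Z$ has a conditional density given $U$. ∎

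### A.4. Proof of Corollary 2.1

By continuity, $U$ is a maximizer over all of $\mathcal R$. For each $z$, almost every $y$ has at most one preimage under $\nabla\Phi_z$ in $\{u:z\in K_u\}$. By the area formula, $(Z,U)$ has density
$$1\{z\in K_u\}\,f(z,\nabla\Phi_z(u))\det\mathrm D^2\Phi_z(u).$$
Equation (2.2) restates the constraints in (1.1). ∎

## Appendix B. Proofs for Section 3

### B.1. Preliminary bounds

Write $\mathcal G(u)=u\cdot y-r^\alpha a(\theta)-\operatorname{Re}(\xi r^q)$ and
$$\varrho(\xi,y)=(|\xi|^{18}+|y|^{22})^{10/99}.$$
The function $\varrho$ is smooth away from the origin and is multiplied by $|g|$ under (3.2). If $0\le a\le C$, a nonzero maximizer $u$ of $\mathcal G$ satisfies
$$\varrho\le C'|u|;\qquad\text{if also }a\ge c>0,\text{ then }|u|\le C'\varrho.\tag{B.1}$$

For the first bound, scale to $|u|=1$, so that $\mathcal G(u)\le|y|+|\xi|$. Some $s\in[3,3e^{20\pi}]$ has $\operatorname{Re}(\xi s^q)=-|\xi|s^{9/10}$. At the point of modulus $s$ in the direction of $y$, we have $\mathcal G\ge2(|y|+|\xi|)-C''$. Hence $|y|+|\xi|\le C''$. The second bound follows from $\mathcal G(u)\ge0$.

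Thus both the integrand and the domain in the definition of $\mathcal M$ are bounded. Unique maximizers vary continuously, and $\{|U|=1\}$ is null by scaling. Hence $\mathcal M$ is continuous on positive profiles. It is also rotation invariant.

Suppose now that $a\ge0$ vanishes in exactly two directions $e_1,e_2$ that are not opposite. Define $\mathcal M$ by integrating only over $y$ in the cone
$$\Gamma=\{y\cdot e_1<0,\ y\cdot e_2<0\},$$
where $\mathcal G$ tends to $-\infty$ at infinity. For $y\notin\overline\Gamma$, the maximizers for the profile $a+\epsilon$ tend to infinity as $\epsilon\downarrow0$. Dominated convergence gives
$$\mathcal M(w+\epsilon)\to\mathcal M(w).\tag{B.2}$$

### B.2. Proof of Lemma 3.1

Let $N$ be large and $L=2N+3$. Take $v\in W$ and $\delta$ with
$$\|v\|_\infty\le N^{-21/10},\qquad N^{-7/2}\le\delta\le e^{20\pi}N^{-7/2}.$$
All limits are taken as $N\to\infty$, uniformly in $v$ and $\delta$. Bernstein's inequality gives $\|v\|_{C^2}\to0$.

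**Step 1. Two profiles.** Put $a^0_\pm=1\pm\frac1{10}\sin\theta+v$, and let $y_\pm$ be the gradient of $r^\alpha a^0_\pm$ at $u=1$. For each sign there are two unit vectors $e$ with $y_\pm\cdot e=-\delta$. Let $\Pi_\pm$ be the set of their two angles. The four angles converge to distinct nonzero limits.

For $p\in\Pi_\pm$, choose a trigonometric polynomial $T_p$ of degree at most $5$ with the same value and derivative as $a^0_\pm$ at $p$, and with zero value and derivative at $0$ and at the other three angles. Its coefficients can be taken bounded. Let
$$J(\theta)=\Big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big)^4,\qquad D_\pm=\sum_{p\in\Pi_\pm}T_p\,J(\cdot-p),\qquad a_\pm=a^0_\pm\mp(D_+-D_-).$$
Then $a_\pm\in W$, and
$$(a_+-1)+(a_--1)=2v.\tag{B.3}$$

For $|\theta|\le\pi$ we have $J\le C(1+N|\theta|)^{-4}$ and $1-J\ge c\min(1,N^2\theta^2)$. Also $J\to0$ in $C^2$ away from $0$. These facts give three properties.

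1. Near $\theta=0$, $a_\pm\to1\pm\frac1{10}\sin\theta$ in $C^2$, and $r^\alpha a_\pm$ has gradient $y_\pm$ at $u=1$. Everywhere, $|a_\pm|\le C$ and $|a_\pm'|\le CN$.
2. Outside any fixed neighborhood of $\Pi_\pm$, we have $a_\pm\ge1\pm\frac1{10}\sin\theta-o(1)$.
3. For $p\in\Pi_\pm$, we have $a_\pm(p)=0$ and $a_\pm(p+\vartheta)\ge c\min(1,N^2\vartheta^2)$ for $|\vartheta|\le\vartheta_0$, a small fixed number.

The last property holds because
$$a_\pm(p+\vartheta)=a^0_\pm(p+\vartheta)(1-J(\vartheta))+O(\min(\vartheta^2,N^{-2})).$$

**Step 2. Location of the maximizer.** Fix one sign, write $a=1+w$ for its profile, and let $e_1,e_2$ be its zero directions. The cone $\Gamma$ is generated by the points $y_\eta$, $|\eta|<1$, defined by
$$y_\eta\cdot e_1=-\delta(1-\eta),\qquad y_\eta\cdot e_2=-\delta(1+\eta).$$
They satisfy $y_\eta=y_\pm+O(\delta)$. Substitute $\xi=\delta^q\zeta$ and integrate along the orbits of the positive scalings. This shows that $\mathcal M(w)$ is a positive multiple of
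$$\int_{-1}^1\int_{\mathbb C}|U|^{-2}\,U^{-1}z\;d\zeta\,d\eta,\qquad U=U(w,\delta^q\zeta,y_\eta).\tag{B.4}$$

Let $\mathcal S$ be the union of the two sectors of half-angle $\vartheta_0$ about $e_1$ and $e_2$. The functions $r^\alpha(1\pm\frac1{10}\sin\theta)$ have positive definite Hessian for $r>0$. So, for bounded $\zeta$, properties 1 and 2 show that the maximum of $\mathcal G$ outside $\mathcal S$ is $\alpha-1+o(1)$. By local strong concavity it is attained at $1+O(\delta^{9/10})$.

Inside $\mathcal S$, write $r=s/\delta$. Moving off a zero ray by an angle $\vartheta$ increases $\mathcal G$ by at most
$$Cr|\vartheta|-cr^\alpha\min(1,N^2\vartheta^2).$$
For $|\vartheta|\le1/N$ this is at most $Cr^{2-\alpha}N^{-2}\le CN^{-3/40}s^{11/20}$. For $1/N\le|\vartheta|\le\vartheta_0$ it is at most $\frac{\alpha-1}21\{r\le1\}$, provided $\vartheta_0$ is small. Hence, on $\mathcal S$,
$$\mathcal G\le-(1-|\eta|)s-\operatorname{Re}(\zeta s^q)+o(1)s^{11/20}+\tfrac{\alpha-1}2\,1\{s\le\delta\}.\tag{B.5}$$
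Along one of the two rays, $\mathcal G$ equals the sum of the first two terms.

Let $M$ be a large constant. Call $(\zeta,\eta)$ *near* if $|\zeta|\le M$ and $U\notin\mathcal S$. In all other cases,
$$\delta|U|\ge c(1+|\zeta|)^{10}.\tag{B.6}$$
For $|\zeta|\le M$, this follows from (B.5) and $\max\mathcal G\ge\alpha-1-o(1)$. For $|\zeta|>M$, the ray gives $\max\mathcal G\ge c|\zeta|^{10}$, whereas $\mathcal G\le C+s^{11/20}+|\zeta|s^{9/10}$ on the whole plane.

By (B.1) and (B.6), the points that are not near contribute $O(\delta^2)$ to (B.4).

**Step 3. The limiting moment.** By (B.5), the indicator of the near set converges almost everywhere to the indicator of
$$\Big\{\sup_{s>0}\big[-(1-|\eta|)s-\operatorname{Re}(\zeta s^q)\big]\le\alpha-1\Big\}=\big\{\zeta\in(\alpha-1)^{1-q}(1-|\eta|)^q\mathcal K\big\},$$
where
$$\mathcal K=\{\zeta:-\operatorname{Re}(\zeta s^q)\le1+s\text{ for all }s>0\}$$
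is a convex body with $0$ in its interior.

The centroid of $\mathcal K$ is not $0$. Taking $s=1$ shows that $\operatorname{Re}\zeta\ge-2$ on $\mathcal K$. On the other hand $e^{\pi/2}\in\mathcal K$, since $\operatorname{Re}s^q<0$ requires $|\log s|>5\pi$, and then $1+s\ge e^{\pi/2}s^{9/10}$. A planar convex body with centroid $0$ contains $-\zeta/2$ whenever it contains $\zeta$. This is impossible here because $e^{\pi/2}>4$.

Since $\int_{-1}^1(1-|\eta|)^{q+9/5}d\eta\ne0$, the mean $\zeta_0$ of $\zeta$ over the limiting set is nonzero. It does not depend on the sign.

On the near set,
$$U^{-1}z=\big(w+O(N\delta^{9/10}),\ \delta^q(\zeta+o(1))\big),\qquad N\delta^{9/10}=O(N^{-43/20}).$$
So $\mathcal M(w)$ is a positive multiple of $(w+O(N^{-43/20}),\ \delta^q(\zeta_0+o(1)))$. By (B.3), a positive combination of $\mathcal M(a_+-1)$ and $\mathcal M(a_--1)$ equals
$$\big(v+o(N^{-21/10}),\ \delta^q(\zeta_0+o(1))\big).\tag{B.7}$$

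**Step 4. Separation.** Fix $N$ large, and let $\ell=(\ell_1,\ell_2)$ be a nonzero real linear functional on $W\times\mathbb C$. Choose $v$ to maximize $\ell_1$ on its allowed ball. The argument of $\delta^q$ runs over a full period, so we can choose $\delta$ to align $\delta^q\zeta_0$ with $\ell_2$. Then $\ell$ is positive at (B.7). By (B.2), $\ell(\mathcal M(w))>0$ for some positive profile.

By compactness of the unit sphere of functionals, finitely many profiles suffice. Choose $D$ with all of them in its interior. As $f_0$ ranges over smooth positive functions, the vectors $\int_D\mathcal Mf_0$ form a convex cone. By continuity of $\mathcal M$, this cone lies in no closed half-space. It is therefore the whole space, and contains $0$. Averaging $f_0$ over rotations finishes the proof. ∎

### B.3. Proof of Theorem 3.1

It is enough to treat $d=2$. For larger $d$, append independent standard normal coordinates to $Y$ and add their one-dimensional potentials to $\varphi$.

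If $\mathcal U=\mathbb R^2$, use (3.1). If $\mathcal U$ is the square, translate its center to $0$ and add $\Theta(u_1)+\Theta(u_2)$ to (3.1). Here $\Theta$ is smooth and convex on $(-\frac12,\frac12)$ and vanishes near $0$, while $\Theta'$ is square integrable and unbounded at both endpoints. In both cases, bounded sets of $(z,y)$ with $w\in D$ have their maximizers in a compact subset of $\mathcal U$. Put $\mathcal Z=\operatorname{int}D\times\{|\xi|<1\}$.

**Step 1. The conditional measures.** For $u\ne0$, let $K_u$ be the set of $z\in D\times\mathbb C$ for which $\Phi_z$ lies above its tangent plane at $u$. By the area formula, $f_0(w)\,dz\,dy$ corresponds under $y=\nabla\Phi_z(u)$ to $\nu_u(dz)\,du$, where
$$\nu_u(dz)=1\{z\in K_u\}\,f_0(w)\det\mathrm D^2\Phi_z(u)\,dz .$$
When we integrate a function of $(z,y)$ against $\nu_u$, we set $y=\nabla\Phi_z(u)$.

For the model (3.1), $\nu_u$ is the image under $z\mapsto uz$ of a single compactly supported measure $\nu$. Normalize $f_0$ so that $\nu$ is a probability. Lemma 3.1 says that $\int z\,d\nu=0$. For the square the same description holds for small $|u|$, because the proof of (B.1) then involves only points where $\Theta$ vanishes.

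We seek a function $F$ on $D\times\mathbb C\times\mathbb R^2$, positive for $|\xi|<1$ and zero otherwise, such that
$$\int xF\,d\nu_u=(f_U(u),0)\quad\text{for all }u\in\mathcal U\setminus\{0\}.\tag{B.8}$$

Let $F_0$ be smooth and zero for $|\xi|\ge1$. In the plane, $u\mapsto\int xF_0\,d\nu_u$ is smooth away from $0$, as it can be written as an integral against $\nu$.

In the square this map is locally Lipschitz away from $0$. To see this, put
$$R_z(u,h)=\Phi_z(u+h)-\Phi_z(u)-\nabla\Phi_z(u)\cdot h,$$
and let $z\in K_u\cap\overline{\mathcal Z}$ and $u'$ be near $u$. Compare $R_z(u',h)$ with $R_z(u,h)$ for small $h$, and with $R_z(u,u'+h-u)$ otherwise. This gives $R_z(u',h)\ge-C|u-u'||h|^2$. Since $R_0(u',h)\ge c|h|^2$, we get $(1-C|u-u'|)z\in K_{u'}$. So the domain of integration changes by a set of volume $O(|u-u'|)$.

In both cases $|R_z-R_0|\le C|z|R_0$, locally uniformly in $u\ne0$. Thus, for small $z$ and $y=\nabla\Phi_z(u)$, the point $u$ is the unique maximizer and is nondegenerate. Near such points $U(z,y)$ is smooth, and $\nu_u$ has a smooth positive density.

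A partition of unity now gives a smooth function $H(u,z)\ge0$, supported on such small $z\in\mathcal Z$, with $\int xH\,d\nu_u=(1,0)$. We arrange that $H(u,uz)$ does not depend on $u$ for small $|u|$. Put $\Sigma_u=\int zz^\top H\,d\nu_u$, which is positive definite.

**Step 2. Cutting off and correcting.** Let $\chi=\chi_0(\epsilon\log\varrho)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals $1$ on $(-\infty,-2]$, and vanishes on $[-1,\infty)$. For small $\epsilon$, its support involves only small $|u|$. By (B.1), its oscillation on the support of each $\nu_u$ is $O(\epsilon)$.

Let $F_1$ be smooth, positive for $|\xi|<1$ and zero otherwise. Define
$$F_0=f_U(0)\chi+(1-\chi)F_1,\qquad (m_0,m_1)(u)=(f_U(u),0)-\int xF_0\,d\nu_u,$$
$$F=F_0+H(U,z)\big[m_0(U)+z^\top\Sigma_U^{-1}m_1(U)\big].$$
The last term is taken to be zero where the maximizer is zero or not unique. Then (B.8) holds.

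Write $\bar\chi=\int\chi\,d\nu_u$. If $F_1$ were zero, the bracket would equal
$$f_U(u)\big(1-\bar\chi+O(\epsilon)\big)$$
on the support of $H$. This uses $\int z\,d\nu=0$ and the invariance of the bracket under linear changes of $z$. The same formula holds when $F_1$ is a sum of compactly supported bumps with sufficiently small coefficients, because each bump affects only a compact set of ranks.

If $\bar\chi\le1/2$, the bracket is positive. If $\bar\chi>1/2$, then $F_0\ge f_U(0)/3$ and the correction is at least $-C\epsilon$. So, for small $\epsilon$, we have $F>0$ wherever $|\xi|<1$.

**Step 3. Conclusion.** Away from $\{\xi=y=0\}$, the function $F$ is as regular as $(m_0,m_1)$. It is smooth when $\mathcal U$ is the plane and locally Lipschitz when $\mathcal U$ is the square. Near $\{\xi=y=0\}$,
$$F=f_U(0)+H(U,z)\big(f_U(U)-f_U(0)\big).$$
This is constant for the uniform reference and under (R2). For the normal reference, scaling shows that its gradient is $O(\varrho^{\,2-11/20})$. So $f=f_0F$ satisfies (i).

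By (B.8), $f$ is a probability density, $U\sim F_U$, and $\mathrm E(Z\mid U)=0$. Condition (M) follows from (B.1) and $Y=\nabla\Phi_Z(U)$. The map $B$ defined by $\Phi_z$ is integrable and satisfies (2.1). By Theorem 2.1(iii), $\mathrm DB$ is therefore the VQR coefficient.

Two of its rows are $\nabla\operatorname{Re}r^q$ and $-\nabla\operatorname{Im}r^q$, which have joint norm $|q|r^{-1/10}$. This proves (ii). Finally,
$$\partial_r\Phi_z=\operatorname{Re}(q\xi r^{q-1})+O(r^{\alpha-1})$$
is unbounded near $0$ whenever $\xi\ne0$, which proves (iii). ∎

## References

[1] Angrist, J., Chernozhukov, V. and Fernández-Val, I. (2006). Quantile regression under misspecification, with an application to the U.S. wage structure. *Econometrica* 74, 539–563.

[2] Caffarelli, L. A. (1992). The regularity of mappings with a convex potential. *J. Amer. Math. Soc.* 5, 99–104.

[3] Campanato, S. (1964). Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa* 18, 137–160.

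[4] Carlier, G., Chernozhukov, V. and Galichon, A. (2016). Vector quantile regression: an optimal transport approach. *Ann. Statist.* 44, 1165–1192.

[5] Carlier, G., Chernozhukov, V. and Galichon, A. (2017). Vector quantile regression beyond the specified case. *J. Multivariate Anal.* 161, 96–102. arXiv:1610.06833.

[6] Carlier, G., Malamut, H. and Sylvestre, M. (2025). Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization. arXiv:2511.16211.

[7] Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica* 78, 1093–1125.

[8] Cordero-Erausquin, D. and Figalli, A. (2019). Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.* 39, 7101–7112.

[9] De Giorgi, E. (1968). Un esempio di estremali discontinue per un problema variazionale di tipo ellittico. *Boll. Un. Mat. Ital.* (4) 1, 135–137.

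[10] De Philippis, G. and Figalli, A. (2015). Partial regularity for optimal transport maps. *Publ. Math. IHÉS* 121, 81–112.

[11] Figalli, A. (2017). *The Monge–Ampère Equation and Its Applications.* European Mathematical Society.

[12] Figalli, A. and Kim, Y.-H. (2010). Partial regularity of Brenier solutions of the Monge–Ampère equation. *Discrete Contin. Dyn. Syst.* 28, 559–565.

[13] Frehse, J. (2008). An irregular complex valued solution to a scalar uniformly elliptic equation. *Calc. Var. Partial Differential Equations* 33, 263–266.

[14] Giaquinta, M. and Martinazzi, L. (2012). *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*, 2nd ed. Edizioni della Normale.

[15] Giusti, E. and Miranda, M. (1968). Sulla regolarità delle soluzioni deboli di una classe di sistemi ellittici quasi-lineari. *Arch. Rational Mech. Anal.* 31, 173–184.

[16] Goldman, M. and Otto, F. (2020). A variational proof of partial regularity for optimal transportation maps. *Ann. Sci. Éc. Norm. Supér.* 53, 1209–1233.

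[17] Kato, K. and Wang, B. (2026). Entropic vector quantile regression: duality and Gaussian case. arXiv:2602.11290.

[18] Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46, 33–50.

[19] Nečas, J. (1977). Example of an irregular solution to a nonlinear elliptic system with analytic coefficients and conditions for regularity. In *Theory of Nonlinear Operators*, 197–206. Akademie-Verlag.

[20] Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

[21] Šverák, V. and Yan, X. (2002). Non-Lipschitz minimizers of smooth uniformly convex functionals. *Proc. Natl. Acad. Sci. USA* 99, 15269–15276.
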